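# Dimension-Free Benefits of Permutation-Equivariance in Auction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, He, Shi, Huang and Tao proved that, under a symmetric prior, any auction can be replaced by a permutation-equivariant one with the same expected revenue and no larger expected ex-post regret. They also showed that this replacement does not increase covering numbers. We prove that, up to an error $\epsilon$, the replacement can be taken from a *fixed finite list* of equivariant mechanisms whose length depends on $\epsilon$ alone. The list serves every mechanism and every prior with i.i.d. additive bidders and exchangeable, arbitrarily correlated item values. A suitable member can be learned from $\exp(\mathrm{poly}(1/\epsilon))$ valuation profiles, whatever the numbers of bidders and items. This dependence on $\epsilon$ is necessary up to the degree of the polynomial. Both conclusions fail if bidder-symmetry, item-symmetry, or independence across bidders is removed.

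## 1 Introduction

An auctioneer with $m$ items and $n$ bidders wants high revenue from a mechanism in which bidding truthfully is a dominant strategy (DSIC). Optimal mechanisms for several items are rarely known, so they are often learned from data. A learned mechanism is judged by its expected revenue and its expected *ex-post regret*, the utility that bidders could gain by misreporting [5].

Qin et al. [11] explained why permutation-equivariance helps in this task. Under a symmetric prior, averaging a mechanism over all relabelings of bidders and items preserves revenue and increases neither regret nor covering numbers. Their comparison does not quantify the reduction in complexity. Their sample bound is of order $n^2\epsilon^{-2}$ times the log-covering number of the chosen class, and it is infinite for the class of all mechanisms, even after averaging.

We study additive bidders whose valuation vectors are drawn independently from one distribution that is invariant under permutations of the items. A bidder's values may be arbitrarily correlated. There are no public contexts, and no regularity is assumed of the distribution or the mechanisms.

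We obtain three results. **(1)** For all $n$ and $m$, there is a list of $\exp\exp(\mathrm{poly}(1/\epsilon))$ equivariant mechanisms that matches every mechanism, under every such prior, to within $\epsilon$ in both revenue and total regret. **(2)** A member that nearly minimizes regret at a prescribed revenue can be selected from $\exp(\mathrm{poly}(1/\epsilon))$ sample profiles. Neither bound involves $n$ or $m$. **(3)** Both bounds have the right form, and they require both symmetries as well as independence across bidders.

**Related works.** Daskalakis and Weinberg [3] symmetrized truthful mechanisms without loss of revenue. Combining this with rounding, they computed near-optimal auctions for symmetric priors when one of $n$ and $m$ is constant. Their paper and [11] are the closest to ours. Rahme et al. [12] introduced equivariant networks for auctions.

For independent item values, Gonczarowski and Weinberg [8] learn near-optimal, approximately DSIC auctions from $\mathrm{poly}(n,m,1/\epsilon)$ samples. Brustle, Cai and Daskalakis [1] treat correlations given by graphical models, with bounds that also grow with $n$ and $m$. For one unit-demand buyer, Dughmi, Han and Nisan [4] prove a lower bound exponential in $m$ under general correlation. For sorted valuations they prove an upper bound polynomial in $m$ at fixed accuracy and value range. Single-item learning is studied in [2, 13]. We know of no earlier bound free of both $n$ and $m$ for correlated exchangeable items.

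Several of our tools have precedents. Rounding and resampling bids is standard [1, 3, 8]. Learning from a held-out group of bidders comes from random sampling auctions [7]. Segal [14] prices each buyer using the posterior given the other bids. Our lower bounds use hidden random parameters in the spirit of [2, 4], and rarely active bidders as in [15].

## 2 Notations and Preliminaries

**Auction.** For $a,b\in\mathbb R^m$, put
$$\langle a,b\rangle=\frac1m\sum_j a_jb_j,\qquad \|a\|=\frac1m\sum_j|a_j|.$$
Positive parts, inequalities and subtraction of scalars act coordinatewise. Bidder $i$ has a valuation $v_i\in[0,1]^m$ and values an allocation $x$ at $\langle v_i,x\rangle$. Thus money is measured per item, and every bundle is worth at most $1$, as in [11, Theorem 3.6].

A *mechanism* $M=(g,p)$ consists of Borel maps on $[0,1]^{n\times m}$ with
$$g_{ij}(b)\ge0,\qquad \sum_i g_{ij}(b)\le1,\qquad 0\le p_i(b)\le\langle b_i,g_i(b)\rangle .$$
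The last inequality is individual rationality (IR). We often use $\sum_i\|g_i(b)\|\le1$.

**Revenue and regret.** Write $u_i(v)=\langle v_i,g_i(v)\rangle-p_i(v)$ and
$$reg_i(v)=\sup_{b_i}\big[\langle v_i,g_i(b_i,v_{-i})\rangle-p_i(b_i,v_{-i})\big]-u_i(v).$$
Such suprema are universally measurable. Under a given prior, let
$$\mathrm{Rev}(M)=\mathbb E\sum_ip_i(v),\qquad \mathrm{Reg}(M)=\mathbb E\sum_i reg_i(v).$$
Regret is *summed* over bidders, not averaged. Revenue lies in $[0,1]$ and is linear in $M$, while regret is convex in $M$.

Let FP sell each item by a first-price auction. Its revenue equals the maximum welfare, so it is at least that of any mechanism. Also $\mathrm{Reg}(\mathrm{FP})\le1$, since only a bidder with the strictly highest value can profit on an item.

**Definition 2.1.** A *symmetric i.i.d. prior* draws $v_1,\dots,v_n$ independently from a law $F$ on $[0,1]^m$ that is invariant under permutations of coordinates. Under any prior, $A$ *$\epsilon$-dominates* $M$ if
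$$\mathrm{Rev}(A)\ge\mathrm{Rev}(M)-\epsilon\quad\text{and}\quad\mathrm{Reg}(A)\le\mathrm{Reg}(M)+\epsilon .$$

**Orbit averaging.** A mechanism is *equivariant* if relabeling bidders and items relabels its outcome accordingly. Let $\mathcal QM$ be the average of the $n!\,m!$ relabelings of $M$. It is an equivariant mechanism.

**Theorem 2.2** ([11, Theorem 3.4]). *If the prior is invariant under permutations of bidders and items, then $\mathrm{Rev}(\mathcal QM)=\mathrm{Rev}(M)$ and $\mathrm{Reg}(\mathcal QM)\le\mathrm{Reg}(M)$.*

## 3 Theoretical Results

Throughout, $0<\epsilon<1/2$ and
$$B(\epsilon)=\exp\big(C\epsilon^{-10}\log(1/\epsilon)\big),$$
where $C$ is a sufficiently large absolute constant. All proofs are in Appendix A.

### 3.1 Benefits for Revenue and Ex-Post Regret

**Theorem 3.1 (A finite list of equivariant mechanisms suffices).** *For all $n$, $m$ and $\epsilon$, there is a set $\mathcal A$ of at most $2^{B(\epsilon)}$ equivariant mechanisms with the following property. Under every symmetric i.i.d. prior, every mechanism is $\epsilon$-dominated by a member of $\mathcal A$.*

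The regret comparison of Theorem 2.2 can be kept exactly, unless the regret is already below $\epsilon$.

**Corollary 3.2.** *With a set of at most $2^{B(\epsilon^2/2)}$ equivariant mechanisms, the conclusion can be strengthened to*
$$\mathrm{Rev}(A)\ge\mathrm{Rev}(M)-\epsilon,\qquad \mathrm{Reg}(A)\le\max\{\mathrm{Reg}(M),\epsilon\}.$$

**Remark 3.3.** Since $\mathcal A$ is finite, its log-covering numbers are at most $B(\epsilon)$ at every radius. In [11, Theorem 3.5], the covering number after replacement is bounded only by that of the original class. Our replacement approximates the performance of $M$ and need not be close to $M$ as a function. The result is also not a large-market limit, since $F$ may depend on $n$ and $m$. For example, only two bidders may be active on average.

### 3.2 Benefits for Generalization

**Theorem 3.4 (Dimension-free sample complexity).** *There is a learner that receives a revenue target $r$ and $B(\epsilon)\log(2/\delta)$ independent profiles from an unknown symmetric i.i.d. prior, and outputs $A\in\mathcal A$. With probability at least $1-\delta$, for every mechanism $M$ with $\mathrm{Rev}(M)\ge r$,*
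$$\mathrm{Rev}(A)\ge r-\epsilon\quad\text{and}\quad \mathrm{Reg}(A)\le\mathrm{Reg}(M)+\epsilon .$$

No target is needed to compete with truthful mechanisms.

**Corollary 3.5.** *From $B(\epsilon^2)\log(2/\delta)$ profiles, one can learn an equivariant mechanism that, with probability at least $1-\delta$, has total regret at most $\epsilon$ and revenue at least the optimal DSIC revenue minus $\epsilon$.*

### 3.3 Necessity of Bidder-Symmetry, Item-Symmetry and Independence

Say that a class of priors has *complexity at least $\Lambda$* if, for that class, every list as in Theorem 3.1 has at least $2^\Lambda$ members, and every learner as in Theorem 3.4 with $\delta=1/2$ needs at least $\Lambda$ profiles. Here lists and learners may use arbitrary mechanisms.

**Theorem 3.6 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold, with $\epsilon=2^{-17}$ in (b)–(d).*

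*(a) For small $\epsilon$, symmetric i.i.d. priors with $n=1$ and a suitable $m=\Theta(\epsilon^{-1/4})$ have complexity at least $\exp(c\epsilon^{-1/4})$.*

*(b) For $n=1$ and large even $m$, arbitrary priors have complexity at least $\exp(cm)$.*

*(c) For $m=1$ and large $n$, priors with independent, non-identical bidders have complexity at least $cn$.*

*(d) For $n=2$ and $m=1$, correlated priors that are invariant under swapping the bidders have infinite complexity.*

### 3.4 Insights on the Construction

By item-symmetry, the law of a rounded valuation is determined by the law of its histogram. Three obstacles remain.

First, the number of relevant histograms grows with $n$ and $m$, because many bidders may each want a tiny fraction of the items. We record only a coarse summary of the prior. Finer histograms either are rare enough to be merged or are common enough to be estimated from the bids.

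Second, these estimates are too rough to control the joint law of all bids in total variation. We instead weight each candidate mechanism by the smaller of two posteriors, computed with and without the bidder's own report. One posterior guarantees feasibility and the other controls misreporting. A minimax argument then removes the Bayesian assumption.

Third, rounding violates IR, and a uniform discount could add regret for all $n$ bidders. We discount only outcomes so expensive that few bidders want them. The other violating outcomes are canceled and resold.

## 4 Conclusion and Future Works

For symmetric i.i.d. priors, the revenue–regret trade-off of all mechanisms is captured by a number of equivariant mechanisms that depends only on the accuracy. The result is information-theoretic, and we do not give an efficient algorithm. It remains open to close the gap between the exponents $1/4$ and $10$, and to treat public contexts.

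## A Proofs

Sections A.1–A.6 use the parameters
$$q=\lceil4/\epsilon\rceil,\quad \gamma=\frac1{41q^2},\quad k=\gamma^{-5},\quad \beta=2q\gamma^{-4},\quad D=\lceil16k\log_2k\rceil,$$
together with $s=\lfloor\gamma n\rfloor$, $N=n-2s$, and a weight $\kappa\in[0,q]$.

A *rule* on a bid set $Y\subseteq[0,1]^m$ has feasible allocations and bounded nonnegative payments, but need not be IR. It is *moderate* if $p_i\le2\|g_i\|$ everywhere. For $a\in\mathbb R^m$, put
$$U_i(a,b_{-i})=\max\Big\{0,\ \sup_{b_i\in Y}\big[\langle a,g_i(b)\rangle-p_i(b)\big]\Big\}.$$
This function is convex in $a$, lies in $[0,1]$ for $a\in[0,1]^m$, and satisfies
$$U_i(a,b_{-i})-U_i(a',b_{-i})\le\|(a-a')_+\|.\tag{1}$$
For valuations drawn i.i.d. from a law $G$ on $Y$, define the truthful utility, deviation utility and IR deficit by
$$\mathrm{Ut}=\mathbb E\sum_iu_i(v),\qquad \mathrm{Dev}=\mathbb E\sum_iU_i(v_i,v_{-i}),\qquad \mathrm{Def}=\mathbb E\sum_i(-u_i(v))_+ .$$
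The *score* of the rule is
$$J_G=\kappa\,\mathrm{Rev}+\mathrm{Ut}-\mathrm{Dev}-\beta\,\mathrm{Def}.$$
It is concave in the rule. For a mechanism it equals $\kappa\,\mathrm{Rev}-\mathrm{Reg}$.

### A.1 Transferring a Rule between Distributions

Let $M$ be a rule for $n'$ bidders on $Y$, let $\Phi$ be a Markov kernel from $Y'$ to $Y$, and let $\eta\ge0$. Define a rule $M'$ on $Y'$ by drawing $w_i\sim\Phi(\cdot\mid b_i)$ independently and setting
$$g_i'(b)=\mathbb E\,g_i(w),\qquad p_i'(b)=\mathbb E\big[p_i(w)+\eta\|g_i(w)\|\big].$$

**Lemma A.1.** *Let $v\sim F$ and $w\sim\Phi(\cdot\mid v)$, and let $G$ be the law of $w$. Put $\chi=\chi_1+\chi_2$, where*
$$\chi_1=n'\,\mathbb E\big\|(\mathbb E[(v-w)_+\mid v]-\eta)_+\big\|,\qquad \chi_2=n'\,\mathbb E\big\|(\mathbb E[(w-v)_+\mid w]-\eta)_+\big\|.$$
*Then $\mathrm{Dev}_F(M')\le\mathrm{Dev}_G(M)+\chi$ and $J_F(M')\ge J_G(M)-(1+\beta)(2\eta+\chi)$.*

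The quantity $\chi$ is unchanged when the roles of $v$ and $w$ are reversed. For $\eta=0$ it equals $n'\,\mathbb E\|v-w\|$.

*Proof.* Let $(v_i,w_i)$ be independent copies of the pair. Revenue does not decrease. The realized utility of bidder $i$ is at least
$$u_i(w)-\langle(w_i-v_i)_++\eta,\ g_i(w)\rangle .$$
Condition on the profile $w$ and use $\sum_i\|g_i(w)\|\le1$. The subtracted terms have total expectation at most $2\eta+\chi_2$. Hence Ut falls by at most this amount and, by Jensen's inequality, Def rises by at most this amount.

Given the profile $v$, any bid earns bidder $i$ at most $\mathbb E[U_i(v_i-\eta,w_{-i})\mid v]$. Put $\bar w_i=\mathbb E[w_i\mid v_i]$. By (1),
$$U_i(v_i-\eta,w_{-i})\le U_i(\bar w_i,w_{-i})+\big\|(\mathbb E[(v_i-w_i)_+\mid v_i]-\eta)_+\big\|.$$
Convexity and independence give $\mathbb E\,U_i(\bar w_i,w_{-i})\le\mathbb E\,U_i(w_i,w_{-i})$. So Dev rises by at most $\chi_1$. Adding these estimates proves the lemma. ∎

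### A.2 Combining Rules for an Unknown Distribution

**Lemma A.2.** *Let $\theta$ be a finitely supported random variable. Given $\theta$, let $z_1,\dots,z_N$ be i.i.d. from a law $G_\theta$ on a finite set $Z\subset[0,1]^m$. Let $M_\theta$ be moderate rules for $N$ bidders on $Z$. Let $\hat G:Z\to\mathbb R$ be an estimate computed from $N-1$ of the bids. For $0<\alpha\le1/2$, put*
$$\zeta=N\,\mathbb E\sum_{x\in Z}\big(|\hat G(x)-G_\theta(x)|-\alpha G_\theta(x)\big)_+ .$$
*Then there is a single moderate rule $R$ with*
$$\mathbb E\,J_{G_\theta}(R)\ge\mathbb E\,J_{G_\theta}(M_\theta)-8(\kappa+1)(\alpha+\zeta)-4\alpha\,\mathbb E\,\mathrm{Dev}_{G_\theta}(M_\theta).$$

*Proof.* **Step 1: the rule.** Let $P$ be the joint law of $(\theta,z)$, with conditional probabilities on null events set to zero. Put
$$\omega_i(\theta,z)=\min\{P(\theta\mid z),\,P(\theta\mid z_{-i})\}.$$
The rule $R$ gives bidder $i$ the outcome $\sum_\theta\omega_i(\theta,z)\,(g_i^\theta(z),p_i^\theta(z))$. It is moderate, and it is feasible because $\omega_i\le P(\theta\mid z)$ for every $i$. With $\bar G_i=\sum_\theta P(\theta\mid z_{-i})G_\theta$, Bayes' formula gives
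$$P(z)\,\omega_i(\theta,z)=P(\theta,z_{-i})\min\{G_\theta(z_i),\bar G_i(z_i)\}.\tag{2}$$

**Step 2: comparing $G_\theta$ with $\bar G_i$.** Compute $\hat G$ from $z_{-i}$. Let $\phi_\theta=(|\hat G-G_\theta|-\alpha G_\theta)_+$ and $\bar\phi=\sum_\theta P(\theta\mid z_{-i})\phi_\theta$. Averaging gives $|\hat G-\bar G_i|\le\alpha\bar G_i+\bar\phi$, so
$$|\bar G_i-G_\theta|\le2\alpha G_\theta+\alpha|\bar G_i-G_\theta|+\phi_\theta+\bar\phi .$$
Thus $|\bar G_i-G_\theta|\le4\alpha G_\theta+2\phi_\theta+2\bar\phi$. For any functions $f_i(\theta,z)\in[0,1]$, it follows that
$$\sum_{i,\theta,z}P(\theta,z_{-i})\,|\bar G_i(z_i)-G_\theta(z_i)|\,f_i(\theta,z)\le4\alpha\,\mathbb E\sum_if_i+4\zeta.\tag{3}$$

**Step 3: the score.** Apply (2) and (3) with $f_i=\|g_i^\theta(z)\|$ to get
$$\sum_{i,\theta,z}\big[P(\theta,z)-P(z)\omega_i(\theta,z)\big]\,\|g_i^\theta(z)\|\le4(\alpha+\zeta).$$
The brackets are nonnegative, $p_i^\theta\le2\|g_i^\theta\|$, and $u_i^\theta\le\|g_i^\theta\|$. So, on average over $\theta$, Rev falls by at most $8(\alpha+\zeta)$ and Ut by at most $4(\alpha+\zeta)$. The average of Def does not rise, since $\omega_i\le P(\theta\mid z)$.

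Whatever bidder $i$ reports, her weight on $\theta$ is at most $P(\theta\mid z_{-i})$. Since $U_i^\theta\ge0$, her deviation utility is at most $\sum_\theta P(\theta\mid z_{-i})U_i^\theta(z)$. Therefore
$$\mathbb E\,\mathrm{Dev}(R)\le\sum_{i,\theta,z}P(\theta,z_{-i})\bar G_i(z_i)U_i^\theta(z)\le(1+4\alpha)\,\mathbb E\,\mathrm{Dev}(M_\theta)+4\zeta,$$
by (3) with $f_i=U_i^\theta$. Adding the estimates proves the lemma. ∎

### A.3 Restoring Individual Rationality

Let $V$ be one coordinate of a draw from $F$. By symmetry, its law does not depend on the coordinate. Call $\tau\in[0,1]$ a *resale price* for $F$ if both of the following hold:

- $\tau=0$ or $n\Pr(V\ge\tau)\ge2\gamma^{-2}$;
- $n\Pr(V\ge\tau+\gamma)\le4\gamma^{-2}$.

**Lemma A.3.** *From $\tau$ and a rule $R$ for $n-s$ bidders on $[0,1]^m$, one can construct a mechanism $M$ for $n$ bidders such that $J_F(M)\ge J_F(R)-8q\gamma$ whenever $\tau$ is a resale price for $F$.*

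*Proof.* **Step 1: the mechanism.** Run $R$ on the first $n-s$ bids. If bidder $i$ receives $(x,p)$, let $a=\langle b_i,x\rangle$ and $d=p-a$. Modify her outcome as follows.

1. If $d\le0$, keep it.
2. If $d>\gamma^4\|x\|$, replace it by $(0,0)$.
3. If $0<d\le\gamma^4\|x\|$ and $a\ge(\tau+2\gamma)\|x\|$, lower the payment to $a$.
4. Otherwise, replace it by $(0,0)$.

For each item $j$, sell all its unallocated probability, at unit price $\tau/m$, to the first of the last $s$ bidders with $b_{ij}\ge\tau$. These bidders cannot affect the quantities offered to them, so they have no regret. The result is feasible and IR.

**Step 2: revenue.** In case 2 the loss is $p\le\|x\|+d\le(1+\gamma^{-4})d$. In case 3 it is $d$. In case 4 it is $p\le(\tau+3\gamma)\|x\|$, but part of this is recovered.

If $\tau>0$, then $s\ge\gamma n/2$ and $s\Pr(V\ge\tau)\ge1/\gamma$. Each item then finds a buyer with probability at least $1-\exp(-1/\gamma)\ge1-\gamma$, independently of the first $n-s$ bids. So resale recovers at least $(\tau-\gamma)\|x\|$ in expectation. This also holds trivially if $\tau=0$. In total,
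$$\mathrm{Rev}(M)\ge\mathrm{Rev}(R)-(1+\gamma^{-4})\,\mathrm{Def}(R)-4\gamma .$$

**Step 3: regret.** Truthful utilities do not decrease. Only an outcome from case 3 can increase a deviation utility, and it does so by at most $\gamma^4\|x\|$. Such an outcome matters to type $v_i$ only if $\langle v_i,x\rangle>a\ge(\tau+2\gamma)\|x\|$. In that case
$$\gamma\|x\|\le\langle v_i-\tau-\gamma,\,x\rangle\le\|(v_i-\tau-\gamma)_+\|.$$
The total expected increase is therefore at most $\gamma^3n\Pr(V\ge\tau+\gamma)\le4\gamma$. Hence $\mathrm{Reg}(M)\le\mathrm{Dev}(R)-\mathrm{Ut}(R)+4\gamma$. The lemma follows because $\kappa(1+\gamma^{-4})\le\beta$. ∎

### A.4 One Mechanism for All Priors with the Same Summary

**Rounding.** Let $\Gamma=\{0\}\cup\{\lceil m(1-1/k)^j\rceil:j=0,1,\dots\}$. Given $v\in[0,1]^m$, round every coordinate down to a multiple of $1/k$. For each nonzero level, round the number of its occurrences down to $\Gamma$. Keep a uniformly random subset of that size, and set the other coordinates at that level to zero. Call the result $w$.

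At least a $1-1/k$ fraction of each level is kept, so
$$w\le v,\qquad \mathbb E[v-w\mid v]\le2/k.\tag{4}$$
Thus Lemma A.1 applies in both directions with $\eta=2/k$ and $\chi=0$. Let $W$ be the finite set of possible results. When $v\sim F$, write $H$ for the law of $w$. It is permutation-invariant.

**A tree of histograms.** Call two vectors in $W$ *$d$-equivalent* if, at each nonzero level, their counts are equal or are both below $m4^{-d}$. For $d\ge D$, the equivalence classes are the *nodes of depth $d$*. They are permutation-invariant sets, and each depth refines the previous one.

If $w$ and $z$ lie in one node of depth $d$, some permutation of $z$ is within distance $k4^{-d}$ of $w$. To see this, align the levels with equal counts, and nest the two remaining supports, each of which has size at most $km4^{-d}$.

Every nonzero element of $\Gamma$ can be written as $\lceil x\rceil\le2x$ with $x=m(1-1/k)^j\ge1/2$. If it is at least $m4^{-d}$, then $j\le k(2d+1)\ln2$. So the number $\nu_d$ of nodes of depth $d\ge D$ satisfies $\nu_d\le(4kd)^k\le2^{d/2}$. Consequently
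$$S:=\sum_{d\ge D}\nu_d2^{-d}\le4k^{-8k}.\tag{5}$$

**Summaries.** A *summary* $\sigma$ consists of a multiple $\tau\in[0,1]$ of $\gamma$ and, for each node $a$ of depth $D$, a multiple $y_a\in[0,2^D]$ of $2^{-D}$. A symmetric law $F$ *fits* $\sigma$ if $\tau$ is a resale price for $F$ and
$$\big|y_a-\min\{nH(a),2^D\}\big|\le2^{-D}\quad\text{for all }a .$$
Every symmetric $F$ fits some summary: take the largest grid point $\tau$ with $n\Pr(V\ge\tau)\ge2\gamma^{-2}$, or $0$ if there is none. The number of summaries is at most
$$(1+1/\gamma)\,(4^D+1)^{2^{D/2}}.\tag{6}$$

**Proposition A.4.** *For every summary $\sigma$ and $\kappa\in[0,q]$, there is an equivariant mechanism $A_{\sigma,\kappa}$ such that, for every $F$ fitting $\sigma$ and every mechanism $M$,*
$$\mathrm{Reg}(A_{\sigma,\kappa})\le\mathrm{Reg}(M)+\kappa\big(\mathrm{Rev}(A_{\sigma,\kappa})-\mathrm{Rev}(M)\big)+1/q.\tag{7}$$

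*Proof.* Inequality (7) says $J_F(A_{\sigma,\kappa})\ge J_F(M)-1/q$. If $\mathrm{Reg}(M)>1$, then FP has a higher score than $M$. It therefore suffices to treat pairs $\theta=(F,M)$ in which $F$ fits $\sigma$ and $\mathrm{Reg}(M)\le1$. Write $H_\theta$ for the rounded law.

**Step 1: a rule on $W$ for each pair.** Take $\mathcal QM$, simulate $2s$ of its bidders by draws from $F$, and discard their outcomes. This gives a mechanism for $N$ bidders. By Theorem 2.2 and symmetry, its revenue is $(N/n)\mathrm{Rev}(M)\ge\mathrm{Rev}(M)-2\gamma$. By Theorem 2.2 and convexity, its regret is at most $\mathrm{Reg}(M)$. Its Dev is thus at most $2$.

Apply Lemma A.1 with $\eta=2/k$, using as kernel the conditional law of $v$ given $w$, chosen arbitrarily for null $w$. We obtain a moderate rule $M_\theta$ on $W$ with
$$\mathrm{Dev}_{H_\theta}(M_\theta)\le2,\qquad J_{H_\theta}(M_\theta)\ge J_F(M)-2q\gamma-4(1+\beta)/k.\tag{8}$$

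**Step 2: merging rare histograms.** Let $\xi\in W^s$ be the bids of $s$ held-out bidders. Call a node *kept* if it has depth $D$, or if it has depth $d>D$ and contains at least $2^d$ entries of $\xi$. Finitely many nodes are kept, and the parent of a kept node is kept. A kept node with no kept child is *terminal*. Terminal nodes are pairwise disjoint.

Choose one vector in each terminal node $t$, and let $Z_t$ be its permutation orbit. Assign to each kept node a terminal descendant, which is the node itself if it is terminal. Given $w\in W$, find the deepest kept node containing $w$ and the terminal node $t$ assigned to it. Draw $z$ uniformly among the points of $Z_t$ nearest to $w$.

This defines a kernel $\Phi_\xi$ from $W$ to $Z=\bigcup_tZ_t$. It commutes with permutations and does not depend on $\theta$. If $w\sim H_\theta$, the law $G_{\theta,\xi}$ of $z$ is therefore uniform on each $Z_t$. Its mass $\pi_t$ on $Z_t$ is at least $H_\theta(t)$, with equality when $t$ has depth $D$.

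Fix $\theta$ and draw the entries of $\xi$ independently from $H_\theta$. For every positive integer $T$ and $\pi\in[0,1]$,
$$(s+1)\pi\Pr(\mathrm{Bin}(s,\pi)<T)=\sum_{j\le T}j\Pr(\mathrm{Bin}(s+1,\pi)=j)\le T.$$
Since $s+1>\gamma n$, each node $a$ of depth $d>D$ satisfies
$$nH_\theta(a)\Pr(a\text{ is not kept})\le2^d/\gamma .$$
A vector whose deepest kept node has depth $d-1$ lies in a node of depth $d$ that is not kept, and it moves by at most $k4^{1-d}$. Hence $\chi_{\theta,\xi}:=N\,\mathbb E[\|w-z\|\mid\xi]$ satisfies
$$\mathbb E_\xi\,\chi_{\theta,\xi}\le\sum_{d>D}\nu_d\,\frac{2^d}{\gamma}\,k4^{1-d}\le\frac{4kS}{\gamma}\le\frac1k.\tag{9}$$

**Step 3: estimating the merged law.** For a terminal node $t$ of depth $D$ with $y_t\le2^{D-1}$, put $\hat\pi_t=y_t/n$. For every other terminal node, let $\hat\pi_t$ be the frequency of $Z_t$ among $N-1$ draws from $G_{\theta,\xi}$. The second kind of node occurs only if $s\ge1$ or $n\ge2^{D-1}$, and then $N-1\ge\max\{N/2,n/4\}$.

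Let $\hat G$ spread $\hat\pi_t$ uniformly over $Z_t$. With $\alpha=1/k$, the error in Lemma A.2 for fixed $\theta$ and $\xi$ is
$$\zeta_{\theta,\xi}=\sum_tN\,\mathbb E\big[(|\hat\pi_t-\pi_t|-\pi_t/k)_+\mid\xi\big].$$
A binomial variable $X$ with mean $\lambda>0$ satisfies
$$\mathbb E(|X-\lambda|-\lambda/k)_+\le4k^3/\lambda .$$
For $\lambda\ge1$, this follows from $(x-a)_+\le x^4/a^3$ and $\mathbb E(X-\lambda)^4\le\lambda+3\lambda^2$. For $\lambda<1$, the left side is at most $2$. So a node estimated by its frequency contributes at most $32k^3/(n\pi_t)$. There are three cases.

- A node of depth $D$ with $y_t\le2^{D-1}$ contributes at most $2^{-D}$, because $F$ fits $\sigma$.
- Any other terminal node of depth $D$ has $n\pi_t\ge2^{D-1}$ and contributes at most $64k^32^{-D}$.
- A node of depth $d>D$ is kept with probability at most $sH_\theta(t)2^{-d}$, by Markov's inequality. If terminal, it contributes at most $32k^3/(nH_\theta(t))$. Its expected contribution is at most $32k^32^{-d}$.

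By (5),
$$\mathbb E_\xi\,\zeta_{\theta,\xi}\le64k^3S\le1/k.\tag{10}$$

**Step 4: a rule that is good on average.** Let $\theta$ have any finitely supported law $\mu$. For each $\xi$ of positive probability, perform three operations.

1. Transfer each $M_\theta$ to $Z$ by Lemma A.1, with $\eta=0$ and the conditional law of $w$ given $z$ under $\theta$. The score falls by at most $(1+\beta)\chi_{\theta,\xi}$, and Dev is at most $2+\chi_{\theta,\xi}$.
2. Combine these rules by Lemma A.2, using the posterior law of $\theta$ given $\xi$ and the estimate from Step 3.
3. Transfer the combined rule back to $W$ with $\Phi_\xi$ and $\eta=0$. This again costs at most $(1+\beta)\chi_{\theta,\xi}$.

The resulting moderate rule $R_\xi$ does not depend on $\theta$. For null $\xi$, let $R_\xi$ be zero. Define a rule $R$ for $N+s=n-s$ bidders on $W$ as follows. The held-out bidders receive and pay nothing, and their bids $\xi$ select the rule $R_\xi$ for the others. Then $J_{H_\theta}(R)=\mathbb E_\xi J_{H_\theta}(R_\xi)$.

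By (9) and (10), the second operation costs at most $16(q+1)/k+12/k\le q\gamma$ on average. Therefore
$$\mathbb E_\mu\big[J_{H_\theta}(R)-J_{H_\theta}(M_\theta)+2(1+\beta)/k+q\gamma\big]\ge0.\tag{11}$$

**Step 5: a mechanism that is good for every pair.** We use the following form of the minimax theorem [6]. Consider a family of continuous concave functions on a compact convex set. If every finite convex combination of them is nonnegative somewhere, then all of them are nonnegative at a common point. The infinite case follows from the finite one by compactness.

Moderate rules on the finite set $W$ form a compact convex set. So (11) yields one rule $R^*$ for which the bracket in (11) is nonnegative for every $\theta$.

Transfer $R^*$ to $[0,1]^m$ with the rounding kernel and $\eta=2/k$. Apply Lemma A.3 with the price $\tau$ from $\sigma$, and then apply $\mathcal Q$. None of these operations depends on $\theta$, and the last does not lower the score, by Theorem 2.2. Including (8), the total loss is at most
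$$2q\gamma+10(1+\beta)/k+q\gamma+8q\gamma\le41q\gamma=1/q,$$
where we used $(1+\beta)/k\le3q\gamma$. ∎

### A.5 Proof of Theorem 3.1 and Corollary 3.2

**Step 1: the list.** Take $A_{\sigma,0}$ to be the zero mechanism, which satisfies (7). For each summary, define $C_0,\dots,C_{q^3}$ by
$$C_{jq+l}=\Big(1-\frac lq\Big)A_{\sigma,j/q}+\frac lq\,A_{\sigma,(j+1)/q},\qquad 0\le j<q^2,\quad 0\le l\le q .$$
Let $\mathcal A$ consist of these mechanisms, over all summaries. They are equivariant. Since $D=O(\epsilon^{-10}\log(1/\epsilon))$, the count (6) gives $|\mathcal A|\le2^{B(\epsilon)}$.

**Step 2: its properties.** Suppose $F$ fits $\sigma$. Consecutive mechanisms $C_i$ differ in revenue by at most $1/q$. Changing $\kappa$ by $1/q$ changes the right side of (7) by at most $1/q$. By convexity of regret, each $C_i$ therefore has a weight $\kappa_i\ge0$ such that, for all $M$,
$$\mathrm{Reg}(C_i)\le\mathrm{Reg}(M)+\kappa_i\big(\mathrm{Rev}(C_i)-\mathrm{Rev}(M)\big)+2/q.\tag{12}$$
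Applying (7) with $\kappa=q$ and $M=\mathrm{FP}$ gives $\mathrm{Rev}(C_{q^3})\ge\mathrm{Rev}(\mathrm{FP})-2/q$.

**Step 3: selection.** Let $\mathrm{Rev}(M)\ge r$, and let $\hat r_i$ be any numbers within $1/q$ of $\mathrm{Rev}(C_i)$. Choose the first $i$ with $\hat r_i\ge r-3/q$. It exists because $i=q^3$ qualifies. Then $\mathrm{Rev}(C_i)\ge r-4/q\ge r-\epsilon$.

If $i=0$, then $\mathrm{Rev}(C_i)=0$. Otherwise $\mathrm{Rev}(C_i)\le\hat r_{i-1}+2/q<r$. In both cases $\mathrm{Rev}(C_i)\le\mathrm{Rev}(M)$, so (12) gives $\mathrm{Reg}(C_i)\le\mathrm{Reg}(M)+\epsilon$. Taking $r=\mathrm{Rev}(M)$ proves Theorem 3.1.

For Corollary 3.2, apply the theorem with accuracy $\epsilon^2/2$, and multiply all allocations and payments by $1-\epsilon/2$. The revenue loss is at most $\epsilon^2/2+\epsilon/2\le\epsilon$. The regret is at most
$$(1-\epsilon/2)\,\mathrm{Reg}(M)+\epsilon^2/2\le\max\{\mathrm{Reg}(M),\epsilon\}.\qquad∎$$

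### A.6 Proof of Theorem 3.4 and Corollary 3.5

**Step 1: learning a summary.** Put $T=2^D$ and round each sampled valuation as in (4). Consider the events $\{w\in a\}$ for nodes $a$ of depth $D$, and $\{V\ge\tau\}$ for grid points $\tau$, with $V$ the first coordinate.

Fix one such event, of probability $\lambda/n$. Let $X$ be the average number of bidders per profile for whom it occurs in $L_0$ profiles. Then $\mathbb EX=\lambda$ and $\mathrm{Var}\,X\le\lambda/L_0$. We claim that
$$\mathbb E\big(\min\{X,T\}-\min\{\lambda,T\}\big)^2\le2T/L_0 .$$
For $\lambda\le2T$, this follows from the variance bound. For $\lambda>2T$, the left side is at most $T^2\Pr(X<\lambda/2)\le4T^2/(\lambda L_0)$.

With $L_0=32T^3$, the truncated estimate is thus within $1/(2T)$ with probability at least $3/4$. Medians over $O(\log(T/\delta))$ batches make all the estimates this accurate with probability at least $1-\delta/2$.

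Round the node estimates to the nearest multiples of $1/T$. Let $\tau$ be the largest grid point whose estimate is at least $3\gamma^{-2}$, or $0$ if there is none. Since $T>4\gamma^{-2}$, the law $F$ fits the resulting summary.

**Step 2: choosing the mechanism.** Revenue on a profile lies in $[0,1]$. By Hoeffding's inequality [9], $O(q^2\log(q/\delta))$ fresh profiles estimate the revenues of $C_0,\dots,C_{q^3}$ within $1/q$, with probability at least $1-\delta/2$. Apply the selection from Section A.5, which does not depend on $M$. The total number of profiles is at most $B(\epsilon)\log(2/\delta)$. This proves Theorem 3.4.

For Corollary 3.5, run Step 1 with $q=\lceil4/\epsilon^2\rceil$ and output $A=A_{\sigma,\epsilon/2}$. For every DSIC mechanism $M$, inequality (7) gives
$$0\le\mathrm{Reg}(A)\le\tfrac\epsilon2\big(\mathrm{Rev}(A)-\mathrm{Rev}(M)\big)+\tfrac{\epsilon^2}4 .$$
Hence $\mathrm{Reg}(A)\le\epsilon$ and $\mathrm{Rev}(A)\ge\mathrm{Rev}(M)-\epsilon$. ∎

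### A.7 Proof of Theorem 3.6

**Lemma A.5.** *Consider priors indexed by $\theta\in\{0,1\}^K$ and a number $t>0$ with $(K+1)\exp(-Kt^2/8)<1/8$. Assume the following.*

*(i) A profile can be generated by drawing a set of indices of expected size at most $1$, independently of $\theta$, and reading only those bits.*

*(ii) For each $\theta$ there is a DSIC mechanism $M_\theta$ whose revenue depends only on $\sum_a\theta_a$.*

*(iii) Every mechanism $A$ has numbers $f_a(0),f_a(1)\le1$ with $f_a(0)+f_a(1)\le0$, such that $\sum_af_a(\theta_a)\ge Kt$ whenever $\sum_a\theta_a\ge K/2$ and $A$ $\epsilon$-dominates $M_\theta$ under prior $\theta$.*

*Then a list needs at least $\frac12\exp(Kt^2/2)$ members, and a learner needs more than $Kt/16$ profiles.*

*Proof.* Replacing each $f_a(b)$ by $\max\{f_a(b),-1\}$ preserves (iii). Draw $\theta$ uniformly. By Hoeffding's inequality, a fixed $A$ satisfies $\sum_af_a(\theta_a)\ge Kt$ with probability at most $\exp(-Kt^2/2)$. Since $\sum_a\theta_a\ge K/2$ with probability at least $1/2$, the list bound follows.

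Now suppose a learner uses at most $Kt/16$ profiles. With probability at least $7/8$, at most $Kt/2$ bits are read. Fix a target $r$, and condition on the samples, the indices and bits read, and the learner's coins. The other bits remain uniform, and they contribute $Kt/2$ or more with probability at most $\exp(-Kt^2/8)$.

There are at most $K+1$ targets $r=\mathrm{Rev}(M_\theta)$. So the output satisfies $\sum_af_a(\theta_a)\ge Kt$ with probability below $1/4$. A valid learner with $\delta=1/2$ achieves probability at least $1/4$, a contradiction. ∎

**Step 1: the priors for (a) and (b).** Let $m$ be even. By the Gilbert–Varshamov bound [10] and pigeonholing on weight, there are $K=2^{\Omega(m)}$ binary words of length $m/2$ with equal weight and pairwise Hamming distance at least $m/8$.

Encode word $a$ as $x_a\in[0,1]^m$. Its $j$-th pair of coordinates is $(\mu_j,\mu_j)$ if the $j$-th letter is $0$, and $(\mu_j-h,\mu_j+h)$ otherwise. In (a), take $\mu_j=(2j-1)/m$ and $h=1/m$. In (b), take $\mu_j=h=1/2$. Put $\Delta=h^2/8\le1/32$. Then
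$$\|x_a\|=\tfrac12,\qquad \langle x_a,x_a\rangle=Q\in[\tfrac14,\tfrac12],\qquad \langle x_a,x_{a'}\rangle\le Q-\Delta\quad(a\ne a'),$$
where $Q$ does not depend on $a$. In (a) the vectors are sorted, so permuting them cannot increase these inner products.

The prior chooses $a$ uniformly. The bidder is then equally likely to have the high type $x_a$ or the low type $(\frac12+\Delta\theta_a)x_a$. In (a), a uniformly random permutation is applied to her type.

The mechanism $M_\theta$ lets her choose among the null outcome, the grand bundle at price $\frac12-\frac Q4$, and each lottery $x_a/2$ at price $(\frac12+\Delta\theta_a)\frac Q2$. In (a), all permutations of these lotteries are offered too.

A low type gets utility zero from her own lottery. She gets at most zero from every other option, since
$$(\tfrac12+\Delta)(Q-\Delta)\le\tfrac Q2\qquad\text{and}\qquad \tfrac12(\tfrac12+\Delta)\le\tfrac12-\tfrac Q4 .$$
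A high type gets $Q/4$ from the bundle and at most $Q/4$ otherwise. Breaking ties accordingly gives revenue $\frac14+\frac{\Delta Q}{4K}\sum_a\theta_a$. This is at least $\frac14+\frac\Delta{32}$ when $\sum_a\theta_a\ge K/2$.

**Step 2: condition (iii) for (a) and (b).** Fix a mechanism $A$ and a possibly permuted vector $x=x_a$. At the types $x/2$, $(\frac12+\Delta)x$ and $x$, denote the payments by $p_0,p_1,p_2$, the regrets by $r_0,r_1,r_2$, and the numbers $\langle x,g\rangle$ by $y_0,y_1,y_2\le\frac12$. IR and the definition of regret give
$$p_0\le\tfrac12y_0,\qquad p_1\le(\tfrac12+\Delta)y_1-\Delta y_0+r_1,\qquad p_2\le y_2-y_1+p_1+r_2 .$$
Adding the two regret inequalities between the first two types gives $\Delta(y_0-y_1)\le r_0+r_1$. Hence
$$\frac{p_0}4+\frac{p_1}4+\frac{p_2}2\le\frac14+\Big(\frac18-\frac{3\Delta}4\Big)(y_0-y_1)+\frac{3r_1}4+\frac{r_2}2\le\frac14+\frac1\Delta\Big(\frac{r_0}4+\frac{r_1}4+\frac{r_2}2\Big).$$
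So the numbers
$$f_a(b)=\mathbb E[\,p-reg/\Delta\mid a,\ \theta_a=b\,]-\tfrac14$$
satisfy $f_a(0)+f_a(1)\le0$. If $A$ $\epsilon$-dominates $M_\theta$ and $\sum_a\theta_a\ge K/2$, the average of $f_a(\theta_a)$ is at least $\Delta/32-2\epsilon/\Delta$. Thus (iii) holds with $t=\Delta/64$ whenever $\epsilon\le\Delta^2/128$.

In (a), this condition reads $\epsilon\le2^{-13}m^{-4}$, and we take the largest even $m$ that satisfies it. In (b), it reads $\epsilon\le2^{-17}$. Lemma A.5 proves both parts.

**Step 3: the priors for (c) and (d).** In (c), let $K=n$. Independently, bidder $a$ has value $(1+\theta_a)/2$ with probability $1/n$, and value $0$ otherwise. The mechanism $M_\theta$ offers the item at these personalized prices, in decreasing order of price.

In (d), let $K$ be arbitrarily large. Choose $a\in[K]$ and one of the two bidders uniformly. Give her the value $(1+\theta_a)/2$, and give the other bidder the value $a/(8K)$. The mechanism $M_\theta$ offers a bidder the price $(1+\theta_a)/2$ if the other bids $a/(8K)$, and otherwise makes her no offer. It is feasible because a winner bids at least $1/2$.

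In both cases $M_\theta$ is DSIC and earns $\mathbb E\max_iv_i$.

**Step 4: condition (iii) for (c) and (d).** For a mechanism $A$, put
$$\ell(v)=\max_iv_i-\sum_ip_i(v)+\sum_ireg_i(v)\ge0 .$$
If $A$ $\epsilon$-dominates $M_\theta$, then $\mathbb E\,\ell\le2\epsilon$.

Suppose all entries of $v_{-i}$ are at most $1/8$, so that the other bidders pay at most $1/8$ in total. Let $x=g_i(\frac12,v_{-i})$. IR gives $\ell(\frac12,v_{-i})\ge\frac12-\frac x2-\frac18$. The misreport $\frac12$ gives $\ell(1,v_{-i})\ge\frac x2-\frac18$. These two losses sum to at least $1/4$.

In (c), let $f_a(b)=\frac18-\ell(v)$, where $v$ is the profile in which only bidder $a$ is active and $\theta_a=b$. This profile has probability at least $1/(3n)$. In (d), let $f_a(b)=\frac18-\mathbb E[\ell\mid a,\ \theta_a=b]$.

In both cases $f_a(0)+f_a(1)\le0$, and domination makes the average of $f_a(\theta_a)$ at least $\frac18-6\epsilon\ge\frac1{16}$. Lemma A.5 with $t=1/16$ proves (c), and letting $K\to\infty$ proves (d). ∎
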